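\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Est}{Est}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xin}{x_{\mathrm{in}}}

\title{An Optimal Doubly Stochastic Gradient Method:\\ Cube-Root Complexity for Sparse Learning\\ and Explicit Model Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

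\begin{abstract}
Doubly stochastic methods minimize a regularized average of $n$ convex losses over $q$ coordinate blocks by reading one block of one gradient at a time. We determine how fast such methods can be when the solution is small in the block $\ell_1$ norm. Let $L$ be the block-wise smoothness constant, $R$ a bound on that norm, and $K=LR^2/\epsilon$. The best earlier bound for reaching accuracy $\epsilon$ is about $1+\sqrt{K/n}$ passes over the data. We give a method that needs, up to logarithmic factors,
\[
1+(K/n)^{1/3}+\sqrt{K/(n+q)}
\]
passes, for arbitrary convex losses and any block-separable convex regularizer. With many blocks, its error after $k$ passes decays as $1/k^3$ instead of $1/k^2$. For large blocks we prove a matching lower bound for all $n$, $q$ and $K$. It covers every randomized algorithm whose order of samples does not depend on the oracle's answers, so for $n=1$ it covers every randomized block coordinate method. These bounds show that sampling both data and blocks is polynomially faster than sampling only one of them. If the solution has $s$ active blocks and the block-wise condition number is $\kappa$, the method converges linearly and safely identifies the inactive blocks, with $s\kappa$ in place of $K$.
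\end{abstract}

\section{Introduction}
The Lasso, the group Lasso, the elastic net and sparse logistic regression all have the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \PP(x):=\F(x)+\Omega(x),\qquad \F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad \Omega(x)=\sum_{j=1}^q\Omega_j(x_j),
\end{equation}
where $x_1,\dots,x_q$ are the blocks of $x$. When $n$ and $q$ are both large, the natural unit of work is a \emph{query} that evaluates one loss $f_i$ and one block of its gradient. We call $nq$ queries a \emph{pass}. Let $L$ be the block-wise smoothness constant of the losses, let a solution satisfy $\sum_j\|x_j^*\|\le R$, and put $K=LR^2/\epsilon$.

Two families of methods economize on queries. Variance reduction samples the losses \cite{xiao}, and its accelerated versions in $\ell_1$ geometry need about $1+\sqrt{K/n}$ passes \cite{katyusha,varag}. Accelerated coordinate descent samples the blocks and needs about $1+\sqrt K$ passes \cite{approx,apcg}. Doubly stochastic methods sample both \cite{zhao,shen,bao}. Their iterations are cheaper, but their total cost depends on the Euclidean smoothness constant $L_2$ of the losses, which can be as large as $qL$. As Table~\ref{tab:compare} shows, their worst-case guarantees are no better than those of variance reduction alone.

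\begin{table}[t]
\centering
\caption{Passes needed to reach accuracy $\epsilon$, without logarithmic factors. Here $K=LR^2/\epsilon$ and $K_2=L_2R^2/\epsilon\in[K,qK]$. The first row is the bound before any feature is eliminated. The fifth row concerns scalar blocks and an $\ell_1$ constraint.}\label{tab:compare}
\medskip
\small
\begin{tabular}{lll}
\toprule
Method & Samples & Passes\\
\midrule
MRBCD \cite{zhao}, ADSGD \cite{bao} & losses and blocks & $1+K_2/n$\\
Accelerated doubly stochastic \cite{shen} & losses and blocks & $1+\sqrt{K_2/n}$\\
Accelerated coordinate descent \cite{approx,apcg} & blocks & $1+\sqrt K$\\
Accelerated variance reduction \cite{katyusha,varag} & losses & $1+\sqrt{K/n}$\\
Nondual acceleration \cite{loginov,nondual} & neither & $1+K_2^{1/3}$\\
\midrule
This paper (Theorems~\ref{thm:upper} and~\ref{thm:lower}) & losses and blocks & $1+(K/n)^{1/3}+\sqrt{K/(n+q)}$\\
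\bottomrule
\end{tabular}
\end{table}

Explicit model identification offers another saving. Safe screening certifies that a block vanishes at the optimum, after which the block can be dropped \cite{gapsafe,ndiaye}. Bao, Gu and Huang \cite{bao} built screening into a doubly stochastic method, ADSGD, and stated its complexity in terms of the average number of surviving features. However, screening is only guaranteed to remove a block once the iterate is accurate, so the cost of reaching that point is still the one in Table~\ref{tab:compare}. This leaves two questions. How many queries does it take to solve a sparse problem and identify its model? Does double stochasticity reduce that number at all?

We answer both with a new method and matching lower bounds. The method takes accelerated steps that are much longer than smoothness allows, and keeps them stable with single-block corrections. To choose the corrections it needs only a coarse estimate of the gradient, which it maintains by sampling losses at many time scales. The potential function that proves convergence also bounds the number of these samples.

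Cube-root rates have appeared in two nearby settings. The closest work is by Carmon, Jambulapati, Jin and Sidford \cite{ball,ballgame}, who minimize a maximum of convex functions by ball acceleration. Applied to the dual of least squares on the simplex, \cite{ball} has the exponents of our bound for $n=1$, and \cite{ballgame} has our middle term with a larger last term. These methods work in an explicit dual space, which queries to a general loss do not provide. The idea of tracking a changing vector at several scales is used in \cite{ballgame} for matrix-vector products. Separately, full-gradient methods were recently shown to reach the rate $L_2R^2/k^3$ on the $\ell_1$ ball \cite{ouyang,loginov,nondual}. That rate needs the Euclidean constant: under block-wise smoothness alone, deterministic full-gradient methods cannot beat $LR^2/k^2$ by more than a logarithm in high dimension \cite{gn}.

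\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=0.25in]
\item We solve Problem~\eqref{eq:problem} in $\tO(\Gamma(K))$ passes (Theorem~\ref{thm:upper}), where
\begin{equation}\label{eq:Gamma}
\Gamma(K):=1+(K/n)^{1/3}+\sqrt{K/(n+q)}.
\end{equation}
The losses need not be quadratic or built from linear predictors.
\item For a solution with $s$ active blocks and quadratic growth $\mu$, we obtain linear convergence and safe identification at $\tO(\Gamma(sL/\mu))$ passes per halving of the distance (Theorems~\ref{thm:linear} and~\ref{thm:identify}).
\item We prove that $\Gamma(K)$ is optimal among algorithms with a nonadaptive order of samples (Theorem~\ref{thm:lower}), and that the cube root is also necessary for identification (Theorem~\ref{thm:idlower}). Both kinds of singly stochastic methods are polynomially slower (Remark~\ref{rem:separation}).
\end{itemize}
These are statements about queries, not running time. The upper bounds hold for all block sizes, while the lower bounds use large blocks.

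\section{Preliminary}

\subsection{Notations and Background}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_1=\sum_j\|x_j\|$ and $\|g\|_\infty=\max_j\|g_j\|$ for the block norms, and $|x|_1$ for the entrywise $\ell_1$ norm. Block $j$ of $\nabla f$ is $\nabla_jf$, and $[t]_+=\max(t,0)$. The notation $\tO$ hides powers of $\ln(2+qK)$. The Bregman divergence of $f$ and the Jensen gap of $\F$ are
\[
D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y},\qquad J(x,y)=\F(x)+\F(y)-2\F\big(\tfrac{x+y}2\big).
\]
Put $\beta=R/q$ and $\rho=\ln(1+q)$. Our mirror map is a block version of the entropy used in \cite{shao}:
\[
\omega(x)=\sum_j\omega_j(x_j),\qquad \omega_j(u)=(\|u\|+\beta)\ln(1+\|u\|/\beta)-\|u\|.
\]
We abbreviate $D=D_\omega$ and $D_j=D_{\omega_j}$. We use the standard three-point inequality: if $\varphi$ is proper and convex, $\nu>0$, and $c^+$ minimizes $\varphi+\nu D(\cdot,c)$ over a convex set, then every $u$ in that set satisfies
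\begin{equation}\label{eq:three}
\nu D(u,c^+)\le[\varphi(u)+\nu D(u,c)]-[\varphi(c^+)+\nu D(c^+,c)].
\end{equation}

\subsection{Definitions and Assumptions}
\begin{definition}[\textbf{Queries}]
A query $(i,j,x)$ returns $f_i(x)$ and $\nabla_jf_i(x)$. An algorithm is \emph{sample-oblivious} if its sequence of indices $i_1,i_2,\dots$ is drawn before the first query, independently of the losses. The blocks and points may depend arbitrarily on this sequence and on earlier answers.
\end{definition}

Uniform sampling, cyclic orders and reshuffling are sample-oblivious, and so is every algorithm when $n=1$. Greedy rules, working sets and screening only affect the choice of blocks, which is unrestricted.

\begin{assumption}\label{as:smooth}
Each $f_i:\R^d\to\R$ is convex and differentiable, and $\|\nabla_jf_i(x)-\nabla_jf_i(x')\|\le L\|x-x'\|$ whenever $x$ and $x'$ differ only in block $j$.
\end{assumption}

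\begin{assumption}\label{as:reg}
Each $\Omega_j$ is proper, closed and convex, and $\PP$ has a minimizer $x^*$ with $\|x^*\|_1\le R$. The algorithm knows $\Omega$, $L$ and $R$.
\end{assumption}

Both assumptions hold throughout. We write $\PP^*=\PP(x^*)$ and call $x$ \emph{$\epsilon$-optimal} if $\PP(x)\le\PP^*+\epsilon$.

\section{Proposed Method}
Algorithm~\ref{alg:mds} is our multilevel doubly stochastic (MDS) method. For $K\ge1$ its parameters are
\begin{gather*}
\tau=\min\Big\{\frac12,\ \Big(\frac nK\Big)^{1/3},\ \sqrt{\frac q{100\rho K}}\Big\},\qquad \bar R=250\rho R,\qquad H=\min\{h\in\mathbb N:2^h\ge12000(h+2)q\rho\},\\
p=2^{-H},\qquad \sigma=\frac{p\tau}{H+1},\qquad m_h=2^{-h}-\sigma,\qquad \Sigma=\sum_{h=0}^H2^{-h}=\sum_{h=0}^Hm_h+p\tau,\\
\nu_t=(1-\sigma)^t(H+1)LR,\qquad T=\min\{t:\nu_t\le\epsilon/(50\rho R)\}.
\end{gather*}
These choices give $H=\tO(1)$, $2^H=\tO(q)$ and $T=\tO(q/\tau)$. For $h\le H$ and $t\le T$ they also give
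\begin{equation}\label{eq:params}
m_h\ge2^{-h-1},\qquad \nu_t\ge\frac{\epsilon}{100\rho R},\qquad L\tau^2\le\frac{\nu_t}\beta.
\end{equation}
The starting point costs one pass:
\begin{equation}\label{eq:init}
\xin\in\argmin_{\|u\|_1\le R}\ \ip{\nabla\F(0)}u+\Omega(u).
\end{equation}

\noindent\textbf{Long Steps with Block Corrections.}
The query point is $y=(1-\tau)b+\tau z$, and $c$ is a mirror center that changes rarely. At iteration $t$, a gradient vector $g$ defines the separable model
\[
\ell(u;g)=\sum_j\ell_j(u_j;g_j),\qquad \ell_j(u;g_j)=\tau\ip{g_j}u+\tau\Omega_j(u)+\nu_tD_j(u,c_j).
\]
This is the linearization of a contracting proximal step \cite{doikov}. With probability $p$ we compute the full gradient and move $c$ to a minimizer of the model. Otherwise we correct one block of $z$. The gain available in block $j$ is
\begin{equation}\label{eq:delta}
\delta_j(g_j)=\max_u\Big\{\ell_j(z_j;g_j)-\ell_j(u;g_j)-\frac{\nu_t}{2\beta}\|u-z_j\|^2\Big\}\ge0.
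\end{equation}
We try two blocks. One has the largest estimated gain, as in approximate steepest descent \cite{stich}. The other is drawn according to its current size.

\medskip
\noindent\textbf{Variance Reduction at Many Time Scales.}
The method keeps $H+1$ pairs $(b^h,z^h)$, and we always write $x^h=(1-\tau)b^h+\tau z^h$. Level $h$ is refreshed with probability $2^{-h}$. For $h\ge1$ it carries an estimate $v^h$ of $\nabla\F(x^h)$. Every level pulls the iterate toward itself, which is a multilevel form of the negative momentum of Katyusha and its loopless variant \cite{katyusha,loopless}. The routine $\Est(x,y,\alpha,\gamma)$ of Lemma~\ref{lem:est} estimates $\nabla\F(y)-\nabla\F(x)$ to accuracy $\alpha$. It draws a number of samples proportional to $J(x,y)$, and none when $J(x,y)$ is small.

\begin{algorithm}[t]
\caption{The MDS method}\label{alg:mds}
\begin{algorithmic}[1]
\STATE Set $c$ and all $b^h,z^h$ $(0\le h\le H)$ to $\xin$.
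\FOR{$t=1,\dots,T$}
\STATE If $\lceil1/\sigma\rceil$ divides $t-1$, set $v^h=\nabla\F(x^h)$ for $1\le h\le H$.
\STATE $z=\sum_hm_hz^h/\sum_hm_h$,\quad $b=(\sum_hm_hb^h+p\tau z)/\Sigma$,\quad $y=(1-\tau)b+\tau z$.
\STATE Draw $k\in\{0,\dots,H\}$ with $\Pr(k\ge h)=2^{-h}$ for $0\le h\le H$.
\IF{$k=H$}
\STATE $v=\nabla\F(y)$,\quad $c\leftarrow\argmin_{\|u\|_1\le\bar R}\ell(u;v)$,\quad $z^+=z$.
\ELSE
\STATE $v=v^{k+1}+\Est\big(x^{k+1},y,\nu_t/(64H\tau),1/(10T)\big)$.
\STATE Let $j_1$ maximize $\delta_j(v_j)$. Draw $j_2$ with probability proportional to $\beta+\|z_j\|$.
\STATE Compute $g_j=\nabla_j\F(y)$ for $j\in\{j_1,j_2\}$, and keep the $j$ with the larger $\delta_j(g_j)$.
\STATE Let $z^+$ be $z$ with block $j$ replaced by the maximizer in \eqref{eq:delta}.
\ENDIF
\STATE $(b^0,z^0)\leftarrow(b,z^+)$, and $(b^h,z^h,v^h)\leftarrow(b,z,v)$ for $1\le h\le k$.
\ENDFOR
\RETURN $(1-\tau)b^0+\tau z^0$.
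\end{algorithmic}
\end{algorithm}

By convexity, all $b^h$ and $z^h$ stay in the domain of $\Omega$. Every subproblem in the algorithm is convex and involves only known functions.

\section{Theoretical Analysis}
After three elementary lemmas we analyze the general convex case. Linear convergence and identification then follow by restarting.

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:smooth}
For $f\in\{f_1,\dots,f_n,\F\}$ and all $x,y$,
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|_\infty^2\le D_f(x,y)\le\frac L2\|x-y\|_1^2.
\end{equation}
Moreover $\PP(\xin)-\PP^*\le LR^2/2$, and
\begin{equation}\label{eq:jensen}
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|_\infty^2\le4LJ(x,y),\qquad J(x,y)\le D_\F(x,y).
\end{equation}
\end{lemma}
\begin{proof}
The function $\phi=D_f(\cdot,y)$ is nonnegative, convex and block-wise $L$-smooth. A gradient step in block $j$ gives $0\le\phi(x)-\|\nabla_j\phi(x)\|^2/(2L)$, which is the left side of \eqref{eq:smooth}. The vector $x-y$ is a convex combination of single-block vectors of norm $\|x-y\|_1$, so convexity of $\phi$ gives the right side. With \eqref{eq:init} this yields
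\[
\PP(\xin)\le\F(0)+\ip{\nabla\F(0)}{x^*}+\Omega(x^*)+LR^2/2\le\PP^*+LR^2/2.
\]
For the midpoint $w$ of $x$ and $y$ we have $J(x,y)=D_\F(x,w)+D_\F(y,w)$. Applying \eqref{eq:smooth} to each $f_i$ at $(x,w)$ and $(y,w)$ gives the first part of \eqref{eq:jensen}. The second follows from $J(x,y)=D_\F(x,y)-2D_\F(w,y)$.
\end{proof}

\begin{lemma}\label{lem:mirror}
Let $u,v\in\R^d$ and $w_j=\beta+\max(\|u_j\|,\|v_j\|)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\omega_j$ is $(1/w_j)$-strongly convex on the segment from $u_j$ to $v_j$.
\item $\|u\|_1\le2\|v\|_1+R+2\min\{D(u,v),D(v,u)\}$.
\item If $\|u\|_1,\|v\|_1\le R$, then $\|u-v\|_1^2/(6R)\le D(u,v)\le4\rho R$.
\end{enumerate}
\end{lemma}
\begin{proof}
At a point of norm $r>0$, the Hessian of $\omega_j$ has eigenvalues $1/(\beta+r)$ and $\ln(1+r/\beta)/r\ge1/(\beta+r)$. At the origin it is $I/\beta$. This proves (a), so both divergences are at least $\sum_j\|u_j-v_j\|^2/(2w_j)$.

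If $\|u_j\|\ge\|v_j\|$, then $\|u_j-v_j\|\ge w_j-(\beta+\|v_j\|)\ge0$, and hence
\[
\|u_j-v_j\|^2/w_j\ge\|u_j\|-2\|v_j\|-\beta.
\]
Otherwise the right side is negative. Summing over $j$ gives (b).

The lower bound in (c) is Cauchy--Schwarz with $\sum_jw_j\le3R$. The upper bound follows from $D(u,v)\le\ip{\nabla\omega(u)-\nabla\omega(v)}{u-v}$, because $\|\nabla\omega\|_\infty\le\rho$ on the ball.
\end{proof}

\begin{lemma}\label{lem:est}
For $\alpha>0$ and $0<\gamma\le1/10$, a routine $\Est(x,y,\alpha,\gamma)$ makes
$3n+O\big(qLJ(x,y)\alpha^{-2}\ln(q/\gamma)\big)$ queries and, with probability at least $1-\gamma$, returns a vector within $\alpha$ of $\nabla\F(y)-\nabla\F(x)$ in $\|\cdot\|_\infty$.
\end{lemma}
\begin{proof}
Compute $S=4LJ(x,y)$ with $3n$ queries. If $S\le\alpha^2$, return $0$, which is accurate by \eqref{eq:jensen}. Otherwise apply the median trick of \cite{ny} to each block $j$. Form $\lceil8\ln(q/\gamma)\rceil$ independent averages, each of $\lceil36S/\alpha^2\rceil$ independent uniform samples of $\nabla_jf_i(y)-\nabla_jf_i(x)$. By \eqref{eq:jensen} and Chebyshev's inequality, each average is within $\alpha/3$ of its mean with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\gamma/q$. Return an average that is within $2\alpha/3$ of more than half of the averages, or $0$ if there is none. On the good event such an average exists, and it is within $\alpha$ of the mean.
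\end{proof}

\subsection{Nonstrongly Convex Functions}

\subsubsection{Convergence Results}
We analyze the \emph{corrected run}, in which every output of $\Est$ that misses its accuracy is replaced by the exact gradient difference. There are at most $T$ calls, so this run equals the actual run with probability at least $9/10$. Within iteration $t$ we write $\nu=\nu_t$, $g=\nabla\F(y)$, $\ell=\ell(\cdot;g)$, $\ell_j=\ell_j(\cdot;g_j)$, $\delta_j=\delta_j(g_j)$ and
\[
G=\ell(z)-\min_{\|u\|_1\le\bar R}\ell(u).
\]
All of these are determined before $k$ is drawn.

\begin{lemma}\label{lem:track}
In every iteration of the corrected run, $\tau\|v-g\|_\infty\le\nu/16$.
\end{lemma}
\begin{proof}
Let $t_0\le t$ be the last iteration in which line 3 recomputed the estimates, and let $\alpha=\nu_{t_0}/(64H\tau)$. Every call since then has error at most $\alpha$. We claim that $\|v^h-\nabla\F(x^h)\|_\infty\le(H-h)\alpha$ for $1\le h\le H$. This is true after line 3. It persists because $v$ has error at most $(H-k)\alpha$ and is stored, together with the point $y$, only at levels $h\le k$. Thus $\|v-g\|_\infty\le H\alpha$. Finally $t-t_0\le1/\sigma$, so $\nu_{t_0}\le4\nu$.
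\end{proof}

\begin{lemma}\label{lem:gain}
If $\|z\|_1\le\bar R$ and $\tau\|v-g\|_\infty\le\nu/16$, then
$\E_{j_2}\max(\delta_{j_1},\delta_{j_2})\ge G/(6000q\rho)$.
\end{lemma}
\begin{proof}
Put $M=\nu/\beta$ and $r_j(\cdot)=\sqrt{2M\delta_j(\cdot)}$. We first show that $r_j$ is $\tau$-Lipschitz. Let $u$ attain $\delta_j(g_j)$ and write $r=r_j(g_j)$. The objective in \eqref{eq:delta} is $M$-strongly concave and vanishes at $z_j$, so $\|u-z_j\|\le r/M$. Change $g_j$ by a vector of norm $a/\tau$. The new objective at any $u'$ is at most
\[
\frac{r^2}{2M}-\frac M2\|u'-u\|^2+a\Big(\|u'-u\|+\frac rM\Big)\le\frac{(r+a)^2}{2M},
\]
which proves the claim.

Next let $u$ be any point in the domain of $\Omega_j$, and let $w=\beta+\max(\|z_j\|,\|u\|)$. By Lemma~\ref{lem:mirror}(a), the point $z_j+\theta(u-z_j)$ in \eqref{eq:delta} gives, for $\theta\in[0,1]$,
\[
\delta_j\ge\theta[\ell_j(z_j)-\ell_j(u)]+\frac{\nu\theta}2\Big(\frac{1-\theta}w-\frac\theta\beta\Big)\|u-z_j\|^2.
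\]
The last term vanishes at $\theta=\beta/(\beta+w)\ge\beta/(2w)$. Therefore
\begin{equation}\label{eq:local}
\ell_j(z_j)-\ell_j(u)\le2w\delta_j/\beta.
\end{equation}

Let $r_{\max}=\max_jr_j(g_j)$, and suppose first that $r_{\max}\ge\nu/4$. The Lipschitz bound gives $r_{j_1}(g_{j_1})\ge r_{\max}-\nu/8\ge r_{\max}/2$, so $\delta_{j_1}\ge\frac14\max_j\delta_j$. Summing \eqref{eq:local} over the blocks of the minimizer that defines $G$, we get
\[
G\le\frac{2(R+2\bar R)}\beta\max_j\delta_j\le\frac{24\bar R}\beta\,\delta_{j_1}.
\]

Now suppose that $r_{\max}<\nu/4$. Let $u$ be the unconstrained minimizer of $\ell_j$, which exists because $\omega_j$ grows superlinearly. Strong convexity and \eqref{eq:local} give
\[
\frac{\nu\|u-z_j\|^2}{2w}\le\ell_j(z_j)-\ell_j(u)\le\frac{w\,r_j(g_j)^2}\nu\le\frac{w\nu}{16}.
\]
Hence $\|u-z_j\|\le w/2$. Since $w\le\beta+\|z_j\|+\|u-z_j\|$, it follows that $w\le2(\beta+\|z_j\|)$. Summing \eqref{eq:local} now gives
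\[
G\le\frac4\beta\sum_j(\beta+\|z_j\|)\delta_j=\frac{4(R+\|z\|_1)}\beta\,\E\delta_{j_2}\le\frac{8\bar R}\beta\,\E\delta_{j_2}.
\]
In both cases the lemma follows from $24\bar R/\beta=6000q\rho$.
\end{proof}

\begin{remark}
The accuracy required in Lemma~\ref{lem:gain} does not depend on $G$. Either some block has a gain large enough to show through the noise, or minimizing the model would at most double each $\beta+\|z_j\|$. In the second case the current sizes are already good sampling weights.
\end{remark}

Define
\[
e(b,z)=\F((1-\tau)b+\tau z)+(1-\tau)\Omega(b)+\tau\Omega(z)-\PP^*.
\]
By convexity, $e(b,z)\ge\PP((1-\tau)b+\tau z)-\PP^*\ge0$. The potential after iteration $t$ is
\[
V_t=\sum_{h=0}^H\big[e(b^h,z^h)+\nu_tD(z^h,c)\big]+\nu_tD(x^*,c).
\]
Let $W_t=\sum_hm_hD_\F(x^h,y)$, evaluated after line 4 of iteration $t$. Let $\E_t$ denote expectation conditional on the first $t-1$ iterations.

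\begin{lemma}\label{lem:potential}
In the corrected run, if $V_{t-1}/\nu_{t-1}\le50\rho R$, then $\E_tV_t\le(1-\sigma)V_{t-1}-W_t$.
\end{lemma}
\begin{proof}
Here $b^h,z^h,c$ denote the values before the iteration. Lemma~\ref{lem:mirror}(b) gives $\|c\|_1\le3R+2D(x^*,c)$, and then
\[
\|z^h\|_1\le7R+4D(x^*,c)+2D(z^h,c)\le7R+200\rho R\le\bar R.
\]
Thus $\|z\|_1\le\bar R$ and $G\ge0$.

Split the iteration into two moves. The first copies $(b,z)$ to the levels $0,\dots,k$. Let $V'$ be the resulting potential with weight $\nu$, and put $Y_h=e(b^h,z^h)+\nu D(z^h,c)$ and $Y=e(b,z)+\nu D(z,c)$. Then
\begin{equation}\label{eq:copy}
\E_tV'=\sum_h(1-2^{-h})Y_h+\Sigma Y+\nu D(x^*,c).
\end{equation}
By line 4,
\[
\Sigma b=\sum_hm_hb^h+p\tau z,\qquad \Sigma z=\sum_hm_hz^h+p\tau z,\qquad \Sigma y=\sum_hm_hx^h+p\tau z.
\]
The third identity and convexity of $\F$ give
\begin{align*}
\Sigma\F(y)&=\sum_hm_h[\F(y)+\ip g{x^h-y}]+p\tau[\F(y)+\ip g{z-y}]\\
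&\le\sum_hm_h\F(x^h)-W_t+p\tau[\F(x^*)+\ip g{z-x^*}].
\end{align*}
Apply Jensen's inequality to $\Omega(b)$, $\Omega(z)$ and $D(z,c)$ using the first two identities. This yields
\[
\Sigma Y\le\sum_hm_hY_h-W_t+p\tau\big[\ip g{z-x^*}+\Omega(z)-\Omega(x^*)+\nu D(z,c)\big].
\]
Because $\tau\le1$, the last term is at most $pB$, where $B=\ell(z)-\ell(x^*)+\nu D(x^*,c)$. Substitute this into \eqref{eq:copy}, and use $1-2^{-h}+m_h=1-\sigma$ and $\nu=(1-\sigma)\nu_{t-1}$:
\begin{equation}\label{eq:first}
\E_tV'\le(1-\sigma)V_{t-1}-W_t+pB.
\end{equation}

The second move changes either $c$ or $z^0$. If $k=H$, all levels equal $(b,z)$ and the center moves to some $c^+$. By \eqref{eq:three} at $z$ and $x^*$, we have $\nu D(z,c^+)\le G$ and $\nu D(x^*,c^+)\le\ell(x^*)-\ell(z)+G$. Hence
\[
V_t-V'\le(H+2)G-B.
\]
If $k<H$, only block $j$ of $z^0$ changes. Block-wise smoothness and \eqref{eq:params} give
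\[
V_t-V'\le\ell(z^+)-\ell(z)+\frac{L\tau^2}2\|z^+-z\|^2\le-\max(\delta_{j_1},\delta_{j_2}).
\]
By Lemmas~\ref{lem:track} and~\ref{lem:gain} and the choice of $H$,
\[
\E_t(V_t-V')\le-pB+\Big(p(H+2)-\frac{1-p}{6000q\rho}\Big)G\le-pB.
\]
Adding \eqref{eq:first} proves the lemma.
\end{proof}

\subsubsection{Overall Complexity}

\begin{lemma}\label{lem:mds}
For $K\ge1$, with probability at least $2/3$, Algorithm~\ref{alg:mds} returns an $\epsilon$-optimal point within $\tO\big(1+(K/n)^{1/3}+\sqrt{K/q}\big)$ passes.
\end{lemma}
\begin{proof}
Consider the corrected run and put $U_t=V_t/\nu_t$. Lemmas~\ref{lem:smooth} and~\ref{lem:mirror}(c) give $U_0\le R/2+4\rho R\le5\rho R$. Let $t_*$ be the first $t$ with $U_t>50\rho R$, or $T$ if there is none. Dividing Lemma~\ref{lem:potential} by $\nu_t$ and summing up to this stopping time gives
\begin{equation}\label{eq:budget}
\E U_{t_*}+\E\sum_{t\le t_*}W_t/\nu_t\le5\rho R.
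\end{equation}
By Markov's inequality, $U_{t_*}\le50\rho R$ with probability at least $9/10$. In that case $t_*=T$, and the output has error at most $V_T\le50\rho R\nu_T\le\epsilon$.

We now count queries up to time $t_*$. Since $pq\le1$ and $\sigma Hq\le1$, everything except the sampling inside $\Est$ costs $O(nT+Hnq)=\tO(nq/\tau)$ in expectation. For $1\le h\le H$, iteration $t$ calls $\Est$ on $(x^h,y)$ with probability $2^{-h}\le2m_h$. By Lemma~\ref{lem:est} and \eqref{eq:jensen}, its conditional expected sampling cost is
\[
\tO\Big(\frac{qL\tau^2}{\nu_t^2}\Big)\sum_hm_hJ(x^h,y)\le\tO\Big(\frac{qL\tau^2}{\nu_t}\Big)\frac{W_t}{\nu_t}.
\]
By \eqref{eq:params} and \eqref{eq:budget}, these costs total $\tO(q\tau^2K)$ in expectation. This is $\tO(nq/\tau)$ because $\tau^3\le n/K$. With probability at least $9/10$, the total cost is at most ten times its expected bound. The three failure events, including a difference between the corrected and actual runs, have total probability at most $3/10$.
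\end{proof}

When $n>q$, sampling only the losses is already optimal. The next bound is known \cite{katyusha,varag}. We include a short proof in our setting, using a loopless iteration in the style of \cite{anita}.

\begin{lemma}\label{lem:vr}
For $K\ge1$, there is a method that, with probability at least $2/3$, returns an $\epsilon$-optimal point within $\tO(1+\sqrt{K/n})$ passes.
\end{lemma}
\begin{proof}
In this proof let $\tau=\min\{1/2,\sqrt{n/(2700\rho K)}\}$ and $\nu_t=(1-\tau/n)^tLR$, and stop at the first $T$ with $\nu_T\le\epsilon/(50\rho R)$. Then $n\nu_t\ge27LR\tau^2$ for $t\le T$. Start from $x=c=\xin$. In iteration $t$, draw $i$ uniformly and set
\begin{gather*}
y=(1-\tau)x+\tau c,\qquad v=\nabla f_i(y)-\nabla f_i(x)+\nabla\F(x),\\
c^+=\argmin_{\|u\|_1\le R}\ \tau\ip vu+\tau\Omega(u)+n\nu_tD(u,c),\qquad x^+=(1-\tau)x+\tau c^+.
\end{gather*}
Replace $c$ by $c^+$. Independently, with probability $1/n$, replace $x$ by $x^+$ and recompute $\nabla\F(x)$.

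Let $g=\nabla\F(y)$. Then $\E_tv=g$, and $\E_t\|v-g\|_\infty^2\le8LD_\F(x,y)$ by \eqref{eq:smooth}. By \eqref{eq:smooth} and Young's inequality,
\[
\F(x^+)\le\F(y)+\tau\ip v{c^+-c}+\frac{\|v-g\|_\infty^2}{16L}+\frac{9L\tau^2}2\|c^+-c\|_1^2.
\]
The last term is at most $n\nu_tD(c^+,c)$ by Lemma~\ref{lem:mirror}(c). Use \eqref{eq:three} at $x^*$, convexity, and the identity $\tau(x^*-c)=\tau(x^*-y)+(1-\tau)(x-y)$. We obtain
\[
\E_t\PP(x^+)\le(1-\tau)\PP(x)+\tau\PP^*-(\tfrac12-\tau)D_\F(x,y)+n\nu_t[D(x^*,c)-\E_tD(x^*,c^+)].
\]
Hence $(\PP(x)-\PP^*)/\nu_t+D(x^*,c)$ is a nonnegative supermartingale that starts at most at $5\rho R$. There are $\tO(n/\tau)$ iterations, each of expected cost $O(q)$. Markov's inequality for the error and for the cost completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$ and $\gamma\in(0,1/2)$, a sample-oblivious algorithm finds an $\epsilon$-optimal point of Problem~\eqref{eq:problem} with probability at least $1-\gamma$ using $\tO\big(nq\,\Gamma(K)\ln(1/\gamma)\big)$ queries.
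\end{theorem}
\begin{proof}
If $K<1$, return $\xin$. Otherwise use Lemma~\ref{lem:mds} when $n\le q$ and Lemma~\ref{lem:vr} when $n>q$. A run that exceeds its budget is stopped and returns $\xin$. Make $O(\ln(1/\gamma))$ independent runs and keep the output with the smallest objective value.

It remains to fix the order of samples in advance. Let $m=1$ for the first method and $m=q$ for the second. Build the index sequence from groups, each consisting of $2m$ copies of a fresh uniform index and the next $m$ terms of the cycle $1,\dots,n,1,\dots$. A sampled gradient difference uses the random part of the next group. An exact average uses the cyclic parts of consecutive groups. Unused positions are spent on queries whose answers are ignored. This changes the cost by a constant factor.
\end{proof}

\begin{remark}
Up to logarithmic factors, the error after $k$ passes is $LR^2\big(\frac1{nk^3}+\frac1{(n+q)k^2}\big)$. For $n=1$ and scalar blocks, the method makes $\tO(d+dK^{1/3}+\sqrt{dK})$ queries, compared with $d+d\sqrt K$ for accelerated coordinate descent.
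\end{remark}

\subsection{Strongly Convex Functions}
In this subsection $x^*$ has at most $s$ nonzero blocks and
\begin{equation}\label{eq:growth}
\PP(x)-\PP^*\ge\frac\mu2\|x-x^*\|^2\quad\text{for all }x,
\end{equation}
with known $s\ge1$ and $\mu\in(0,L]$. Condition \eqref{eq:growth} holds if $\F$ or $\Omega$ is $\mu$-strongly convex. Put $\kappa=L/\mu$. We restart with hard thresholding, a standard device described for example in \cite{garber}.

\subsubsection{Convergence Results}
\begin{theorem}\label{thm:linear}
For $m\ge1$ and $\gamma\in(0,1/2)$, a sample-oblivious algorithm makes $\tO\big(\Gamma(s\kappa)\,m\ln(m/\gamma)\big)$ passes and, with probability at least $1-\gamma$, returns $\hat x$ with
\[
\PP(\hat x)-\PP^*\le\mu R^24^{-m}/8.
\]
\end{theorem}
\begin{proof}
Suppose $x$ has at most $s$ nonzero blocks and $\|x-x^*\|\le r$. This holds initially with $x=0$ and $r=R$. Then $\|x-x^*\|_1\le\sqrt{2s}\,r$. Move the origin to $x$ and apply Theorem~\ref{thm:upper} with this radius, accuracy $\mu r^2/32$ and failure probability $\gamma/m$. The value of $K$ is $64s\kappa$. By \eqref{eq:growth}, the output satisfies $\|\hat x-x^*\|\le r/4$. Let $x'$ keep the $s$ largest blocks of $\hat x$. Then $\|x'-\hat x\|\le\|x^*-\hat x\|$, so $\|x'-x^*\|\le r/2$. Perform $m$ such stages and return the last $\hat x$.
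\end{proof}

\subsubsection{Explicit Model Identification}
Let $\Delta_j(x)$ be the distance from $-\nabla_j\F(x)$ to the complement of $\partial\Omega_j(0)$, and call $\Delta_j=\Delta_j(x^*)$ the \emph{margin} of block $j$. For $\Omega_j=\lambda\|\cdot\|$ we have $\Delta_j=[\lambda-\|\nabla_j\F(x^*)\|]_+$, which is positive exactly outside the equicorrelation set. Following \cite{gapsafe,ndiaye,bao}, we use a test based on a duality gap. With
\[
\Gap(x)=\max_{\|u\|_1\le R}\ \ip{\nabla\F(x)}{x-u}+\Omega(x)-\Omega(u),
\]
the test at $x$ costs one pass and discards every block for which
\begin{equation}\label{eq:test}
\Delta_j(x)>\sqrt{2L\Gap(x)}.
\end{equation}

\begin{theorem}\label{thm:identify}
Test \eqref{eq:test} never discards a block with $x_j^*\ne0$. Given $\Delta>0$, let $m\ge1$ satisfy $2^m>40q(LR/\Delta)^2$. With probability at least $1-\gamma$, the test at the output of Theorem~\ref{thm:linear} discards every block with $\Delta_j\ge\Delta$.
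\end{theorem}
\begin{proof}
Convexity, the optimality condition $-\nabla\F(x^*)\in\partial\Omega(x^*)$ and \eqref{eq:smooth} give
\[
\Gap(x)\ge\PP(x)-\PP^*\ge D_\F(x,x^*)\ge\|\nabla\F(x)-\nabla\F(x^*)\|_\infty^2/(2L).
\]
Thus $\Delta_j(x)$ and $\Delta_j$ differ by at most $\sqrt{2L\Gap(x)}$. A discarded block therefore has $-\nabla_j\F(x^*)$ in the interior of $\partial\Omega_j(0)$, and monotonicity of $\partial\Omega_j$ forces $x_j^*=0$. Conversely, every block of margin at least $\Delta$ is discarded once $\Gap(x)<\Delta^2/(8L)$.

On the event of Theorem~\ref{thm:linear}, $\|\hat x-x^*\|\le R/4$. The maximizer $u$ in $\Gap(\hat x)$ then satisfies $\|u-\hat x\|_1\le3\sqrt qR$. Moving from $\hat x$ toward $u$ by the fraction $\theta=2^{-m}$ and using \eqref{eq:smooth}, we find
\[
\PP(\hat x)-\PP^*\ge\theta\Gap(\hat x)-\tfrac92\theta^2qLR^2.
\]
Since $\mu\le L$, this gives $\Gap(\hat x)\le5qLR^22^{-m}<\Delta^2/(8L)$.
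\end{proof}

\begin{remark}
Up to logarithms, identification costs $1+(s\kappa/n)^{1/3}+\sqrt{s\kappa/(n+q)}$ passes. The corresponding quantity in \cite{bao} is $1+L_2/(n\mu)$, which can be $1+q\kappa/n$. Our $s$ bounds the number of active blocks of the solution, whereas the $s$ of \cite{bao} is an average of the number of features that survive during the run.
\end{remark}

\section{Lower Bounds}
The algorithms in this section may query any points, receive exact answers, and compute without limit between queries.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all $n,q,L,R,\epsilon$ and all sufficiently large block sizes. Suppose a randomized algorithm makes at most $Q$ queries and, on every instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:reg}, returns an $\epsilon$-optimal point with probability at least $2/3$. Then
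\[
Q\ge c_0\Big(nq+qK^{1/3}+nq\sqrt{K/(n+q)}\Big).
\]
If the algorithm is sample-oblivious, then $Q\ge c_0\,nq\,\Gamma(K)$.
\end{theorem}

\begin{theorem}\label{thm:idlower}
Let $2\le s\le q/4$ and $L/\mu=384ns^2$, and let the blocks be sufficiently large. Consider instances with $\Omega(x)=\lambda|x|_1+\frac\mu2\|x\|^2$, $\lambda=\mu/2$ and $R=4s$, in which at most $s$ blocks are active and every inactive block has margin at least $\lambda/2$. A sample-oblivious algorithm that outputs the set of active blocks with probability at least $2/3$ on all such instances needs at least $c_0s$ passes.
\end{theorem}

\subsection{Useful Lemmas}
As in \cite{ws,ball}, we hide a sequential structure along random directions. The first lemma makes a term vanish until one of its directions has been found, however large the query point is. Put $\chi(x)=\sqrt{1+\|x\|^2}$.

\begin{lemma}\label{lem:dead}
Let $E$ be a finite set partitioned into $E_1,\dots,E_n$. Let $a_e$ $(e\in E)$ be affine functions with $|a_e(0)|\le A$ and $\|\nabla a_e\|\le A$. Suppose that $\sum_{e\in E_i}\ip{\nabla a_e}h^2\le12\|h\|^2$ for all $i$ and all $h$ supported on one block. If $\eta>0$ is small enough in terms of $A$ and $|E|$, then the losses
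\begin{equation}\label{eq:hard}
f_i(x)=\frac12\sum_{e\in E_i}[a_e(x)-\eta\chi(x)]_+^2+A|E|\eta\|x\|^2
\end{equation}
satisfy Assumption~\ref{as:smooth} with $L=24$.
\end{lemma}
\begin{proof}
Let $\psi=a_e-\eta\chi$. Along a line with unit direction $h$, the function $\frac12[\psi]_+^2$ has a locally Lipschitz derivative. Its second derivative is $\ip{\nabla\psi}h^2-\eta\psi\,h^\top\nabla^2\chi\,h$ where $\psi>0$, and zero almost everywhere else. We have $\psi\le2A\chi$, $0\preceq\nabla^2\chi\preceq I/\chi$ and $\|\nabla\chi\|\le1$. The second derivative therefore lies between $-2A\eta$ and $(|\ip{\nabla a_e}h|+\eta)^2$. It follows that $f_i$ is convex, and that its curvature within a block is at most $12+|E|(4A\eta+\eta^2)\le24$.
\end{proof}

Function values could locate a hidden coordinate by group testing. Gaussian noise prevents this, as in lower bounds for adaptive sensing \cite{acd,pw}. An entrywise $\ell_1$ penalty will keep this noise from affecting the support of the solution.

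\begin{lemma}\label{lem:spike}
Let $u$ be a uniformly random standard basis vector of $(\R^{d_0})^m$, let $\xi\sim N(0,I/d_0)$ be independent of $u$, and put $\zeta=u+\xi$. A \emph{measurement} names a vector $x$ and one of the $m$ parts, and returns $\ip\zeta x$ and that part of $\zeta$. A \emph{guess} names a vector $x$, receives no answer, and is correct if $|\ip ux|>\theta\|x\|$. An adaptive strategy with at most $M\le m/20000$ measurements and $Q$ guesses makes a correct guess with probability at most $1/20+Q/(\theta^2d_0)$.
\end{lemma}
\begin{proof}
Fix the strategy's random seed. Let $\Pi$ be the orthogonal projection onto the span of all vectors and parts named in measurements so far. For fixed $u$, an \emph{alarm} occurs when the strategy names a correct guess, or a measurement that makes $d_0\|\Pi u\|^2>1/400$. Cut the transcript at the first alarm, before its answer.

Compare $\zeta=u+\xi$ with the null model $\zeta=\xi$. After Gram--Schmidt, the answers are inner products of $\zeta$ with adaptively chosen orthonormal vectors $e$. Their conditional laws are $N(\ip ue,1/d_0)$ and $N(0,1/d_0)$ in the two models. Before the cut, $d_0\sum_e\ip ue^2\le1/400$. By the chain rule, the Kullback--Leibler divergence between the cut transcripts is at most $1/800$. By Pinsker's inequality, the alarm probabilities differ by at most $1/40$.

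In the null model, the full transcript is independent of $u$. The measured parts contain at most $Md_0$ basis vectors. Over the other basis vectors $\sum_u\|\Pi u\|^2\le M$, so at most $400Md_0$ of them exceed the threshold. Each guess is correct for at most $\theta^{-2}$ basis vectors. An alarm thus has probability at most $401M/m+Q/(\theta^2d_0)$. Finally, $401/20000+1/40<1/20$.
\end{proof}

Both main constructions use a depth $N\ge1$, a number $S>0$, and
\[
L=24,\qquad A=4\sqrt q,\qquad \mu=S/(16N^2),\qquad \epsilon=\mu N/2.
\]
By Cauchy--Schwarz, any sequence with $r_0=1$ satisfies
\begin{equation}\label{eq:chain}
\frac S2\sum_{k=1}^N[r_{k-1}-r_k]_+^2\le2\mu N\quad\Longrightarrow\quad r_k\ge\frac12\ \text{ for all }k\le N.
\end{equation}
The numbers $n,q,N$ and the query budget are fixed first. We write $o(1)$ for a quantity that becomes arbitrarily small when we take $\eta$ small and then the dimension $d_0$ large. Our random instances are valid with probability $1-o(1)$. By averaging, a success probability of at most $1/2+o(1)$ then implies a success probability below $2/3$ on some valid instance.

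\subsection{A Hidden Chain}
Split each block into $N$ groups of $d_0$ coordinates. Let $X_k\cong(\R^{d_0})^q$ be spanned by the $k$-th groups of all blocks. \emph{Link} $k$ consists of a uniform index $i(k)\in\{1,\dots,n\}$ and of vectors $u_k,\xi_k\in X_k$ drawn as in Lemma~\ref{lem:spike}, all independently. Put $S=1/n$, $t_0(x)=1$, $t_k(x)=\ip{u_k}x$, and
\[
a_k(x)=t_{k-1}(x)-\ip{u_k+\xi_k}x,\qquad E_i=\{k:i(k)=i\},\qquad \Omega(x)=\frac\mu2\big(|x|_1+\|x\|^2\big).
\]
The losses are given by \eqref{eq:hard}.

\begin{lemma}\label{lem:chain}
With probability $1-o(1)$ this instance is valid with $R=4N$, so that $K=12288nN^3$. On the same event, its active blocks are those containing some $u_k$, and all other blocks have margin at least $\mu/4$. A sample-oblivious algorithm with $Q\le nqN/(2\cdot10^6)$ queries finds an $\epsilon$-optimal point with probability at most $1/4+o(1)$. If $2\le N\le q/4$, it finds the set of active blocks with probability at most $1/2+o(1)$.
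\end{lemma}
\begin{proof}
\emph{The instance.} With probability $1-o(1)$, every block of every $\xi_k$ has squared norm at most $2$, and every entry is at most $d_0^{-1/4}$ in absolute value. Since the $X_k$ are orthogonal, a single-block vector $h$ then satisfies $\sum_k\ip{\nabla a_k}h^2\le3(1+1+2)\|h\|^2$. So Lemma~\ref{lem:dead} applies.

The point $\sum_ku_k$ shows that $\PP^*\le\mu N+o(1)$. An $\epsilon$-optimal $x$ thus has $\PP(x)\le\frac32\mu N+o(1)$, and hence $|x|_1\le4N$ and $\|x\|^2\le4N$. It follows that $\ip{\xi_k}x=o(1)$ and $\eta\chi(x)=o(1)$. By \eqref{eq:chain}, $t_k(x)\ge1/2$ for all $k$. This applies to $x^*$ in particular. In every coordinate other than those of the $u_k$, the partial derivative of $\F$ at $x^*$ is $o(1)$, uniformly, because it involves only entries of the $\xi_k$ and terms of order $\eta$. These coordinates therefore vanish at $x^*$, and inactive blocks have margin at least $\mu/4$.

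\emph{A reference run.} Treat an output point as a last, unanswered query, and put $\theta=\eta/3$. The reference run keeps a level $l$, initially $0$. When a point $x$ is named, it increases $l$ by one if $l<N$ and $|t_{l+1}(x)|>\theta\|x\|$. It then answers from \eqref{eq:hard} with the terms $k\ge l+2$ omitted.

For $k\ge2$, the points named up to and including the one that raises the level to $k-1$ do not depend on link $k$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all these points satisfy $|t_k(x)|\le\theta\|x\|$ and $|\ip{\xi_k}x|\le\theta\|x\|$, for every $k\ge2$. On this event we also have $|t_{l+1}(x)|\le\theta\|x\|$ for the updated level $l<N$: by definition if the level did not change, and by the previous sentence if it did. Every omitted term then has $a_k(x)\le3\theta\|x\|<\eta\chi(x)$. So the reference run equals the actual run. An $\epsilon$-optimal output has $t_N(x)\ge1/2>\theta\|x\|$, and therefore requires level $N$.

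\emph{Time spent at one level.} Let phase $k$ consist of the queries answered at level $k-1$. Put $M=\lfloor q/20000\rfloor$ and $m_0=\lfloor n(M+1)/20\rfloor$, so that $m_0+1\ge nq/400000$. Call the phase \emph{short} if the level reaches $k$ after at most $m_0$ answers in it.

Condition on the algorithm's seed, its index sequence and the links before $k$. These determine whether and when phase $k$ starts. By Markov's inequality, $i(k)$ occurs more than $M$ times among the next $m_0$ indices with probability at most $1/20$. This is the only place where we use obliviousness. Now condition also on $i(k)$. During the phase, a query to another loss does not involve $u_k$ or $\xi_k$. A query to $f_{i(k)}$ can be answered from one measurement of $u_k+\xi_k$. Leaving the phase requires a query point whose component in $X_k$ is a correct guess. By Lemma~\ref{lem:spike}, the phase is short with probability at most $1/10+o(1)\le1/8$.

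\emph{Conclusion.} If $1\le N'\le N$ and $Q\le N'(m_0+1)/2$, then reaching level $N'$ requires at least $N'/2$ of the first $N'$ phases to be short. By Markov's inequality this has probability at most $1/4$. Taking $N'=N$ proves the claim on optimization. For $N\ge2$ the budget also allows $N'=N-1$. A reference run that does not reach level $N-1$ never uses link $N$. The probability that it stays below that level and names a set of at most $N$ blocks containing the block of $u_N$ is thus at most $N/q\le1/4$.
\end{proof}

\subsection{A Hidden Tree}
The nodes are the words $v$ of length at most $N$ over the alphabet of pairs $(i,j)$. Each nonempty word has its own group of $d_0$ coordinates in the block named by its last letter. Let $u_v$ be independent uniform unit vectors in these groups. Put $t_v(x)=\ip{u_v}x$, and $t_v=1$ for the empty word. With $w=\min(n,q)$ and $S=w/n$, define for $|v|<N$
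\[
a_{v,i}(x)=\sqrt{w/n}\;t_v(x)-\sqrt{w/q}\,\sum_{j=1}^qt_{v(i,j)}(x),\qquad \Omega(x)=\frac\mu2\|x\|^2.
\]
The term $(v,i)$ belongs to $E_i$, and the losses are given by \eqref{eq:hard}.

\begin{lemma}\label{lem:tree}
This instance is valid with $R=2\sqrt{qN}$, so that $K=3072N^2\max(n,q)$. Any algorithm with $Q\le nqN/400$ queries finds an $\epsilon$-optimal point with probability $o(1)$.
\end{lemma}
\begin{proof}
\emph{The instance.} Within $E_i$, each node occurs in at most two terms, and each term contains at most two nodes of a given block. All coefficients are at most one in absolute value, so Lemma~\ref{lem:dead} applies. The point $\sum_{|v|\ge1}(nq)^{-|v|/2}u_v$ has squared norm $N$ and makes every $a_{v,i}$ zero. Hence $\PP^*\le\mu N/2+o(1)$, and an $\epsilon$-optimal $x$ has $\|x\|^2\le4N$.

Put $r_k=(nq)^{-k/2}\sum_{|v|=k}t_v(x)$. The $n(nq)^k$ functions $a_{v,i}$ with $|v|=k$ sum to $\sqrt{wn}\,(nq)^{k/2}(r_k-r_{k+1})$. Jensen's inequality gives
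\[
\F(x)\ge\frac S2\sum_{k=1}^N[r_{k-1}-r_k]_+^2-o(1).
\]
By \eqref{eq:chain}, an $\epsilon$-optimal $x$ has $r_k\ge1/2$ for all $k$.

\emph{A reference run.} Call a word \emph{reached} once it is a subsequence of the pairs $(i,j)$ queried so far. The reference run answers with the true formulas, except that it deletes from the returned gradient the vectors $u_v$ of words that are not reached after the current query. Until $v$ is reached, this run depends on $u_v$ only through inner products with the query points. Orthonormalize the components of these points in the group of $v$. By rotational invariance, each new inner product has conditional second moment at most $1/(d_0-Q)$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:small}
|t_v(x)|\le\eta\|x\|/(q+1)
\end{equation}
for every query or output $x$ and every $v$ that was not reached before $x$ was named.

On this event, a term $(v,i)$ vanishes near $x$ unless $v$ was already reached, because the children of an unreached word are unreached. If $v$ was reached, the only hidden vectors that this term contributes to $\nabla_jf_i$ are $u_v$ and $u_{v(i,j)}$. Both words are reached after the query. So the reference run equals the actual run.

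\emph{Counting.} For $k>N/2$, the number of reached words of length $k$ is at most
\[
\binom Qk\le(eQ/k)^k\le(nq)^k/64.
\]
If the output has $\|x\|^2\le4N$, then some depth $k>N/2$ has $\sum_{|v|=k}t_v(x)^2\le8$. Cauchy--Schwarz on the reached words and \eqref{eq:small} on the others give $r_k\le\sqrt8/8+o(1)<1/2$. So the output is not $\epsilon$-optimal.
\end{proof}

\subsection{Proofs of the Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescaling $x$ and $\PP$ shows that $L,R,\epsilon$ matter only through $K$. An instance stays valid when $L$ increases, and blocks can be padded with unused coordinates. It suffices to prove each term separately.

For the term $nq$, draw $\zeta=(\zeta^1,\dots,\zeta^n)$ as in Lemma~\ref{lem:spike} with $m=nq$, where each $\zeta^i$ consists of $q$ parts. Let $f_i(x)=-n\ip{\zeta^i}x$ and $\Omega(x)=\frac12(|x|_1+\|x\|^2)$. These losses are linear, so any $L$ is admissible. Let $t(x)$ be the coordinate of $x$ selected by $u$. With probability $1-o(1)$, all entries of $\sum_i\xi^i$ are at most $1/10$ in absolute value. Then $\|x^*\|_1\le1$, $\PP^*\le-2/25$ and $\PP(x)\ge\frac12\|x\|^2-|t(x)|$. A $\frac1{25}$-optimal $x$ therefore satisfies $|t(x)|\ge\frac1{25}+\frac12\|x\|^2>\|x\|/4$. So $(x,\dots,x)$ is a correct guess for $\theta=1/(4\sqrt n)$. Each query is one measurement, and Lemma~\ref{lem:spike} forces $Q>nq/20000$.

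Lemma~\ref{lem:tree} with $N=\lfloor\sqrt{K/(3072\max(n,q))}\rfloor$ gives the term $nq\sqrt{K/(n+q)}$. Lemma~\ref{lem:chain} with $N=\lfloor(K/(12288n))^{1/3}\rfloor$ gives the term $nq(K/n)^{1/3}$ for sample-oblivious algorithms. If $N=0$ in either case, the term is $O(nq)$ and is already covered. Finally, the chain for $n=1$, copied into all $n$ losses, gives the term $qK^{1/3}$ for arbitrary algorithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:idlower}]
Apply Lemma~\ref{lem:chain} with $N=s$. Then $L/\mu=24\cdot16ns^2$, and $\PP$ can be rescaled to any value of $L$.
\end{proof}

\begin{remark}
For $\kappa=384ns^2$ and $q\ge4ns$ we have $\Gamma(s\kappa)=O(s)$, and $LR/\lambda$ is polynomial in $n$ and $s$. So Theorems~\ref{thm:identify} and~\ref{thm:idlower} match up to logarithms in this regime. We do not claim that Theorem~\ref{thm:identify} is optimal for every pair $(s,\kappa)$.
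\end{remark}

\begin{remark}\label{rem:separation}
Both kinds of sampling are needed. A method that sees only $(\F,\nabla_j\F)$ pays $n$ queries per call. By Theorem~\ref{thm:lower} for one loss, it needs order $K^{1/3}$ passes. A method that sees only $(f_i,\nabla f_i)$ pays $q$ queries per call. By Theorem~\ref{thm:lower} for one block, it needs order $\sqrt{K/n}$ passes. For $q=n^2$ and $K=n^4$ these bounds are $n^{4/3}$ and $n^{3/2}$, while Algorithm~\ref{alg:mds} needs $\tO(n)$ passes.
\end{remark}

\section{Conclusion}
Up to logarithmic factors, sample-oblivious doubly stochastic methods need exactly $1+(K/n)^{1/3}+\sqrt{K/(n+q)}$ passes in the worst case to solve Problem~\eqref{eq:problem}. For block coordinate descent this is the complexity over all randomized algorithms. Under quadratic growth, the same upper bound with $K=s\kappa$ gives linear convergence and safe model identification. Our results do not decide whether an adaptive order of samples can lower the middle term from $n^{2/3}qK^{1/3}$ queries toward $qK^{1/3}$, and they give no lower bound for scalar blocks. Algorithm~\ref{alg:mds} also has large constants and handles full vectors in each iteration, so an efficient implementation remains to be found.

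\begin{thebibliography}{99}
\small
\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{JMLR}, 18, 2018.
\bibitem{acd} E.~Arias-Castro, E.~Cand\`es, and M.~Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{bao} R.~Bao, B.~Gu, and H.~Huang. An accelerated doubly stochastic gradient method with faster explicit model identification. arXiv:2208.06058, 2022.
\bibitem{ball} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In \emph{COLT}, 2021.
\bibitem{ballgame} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In \emph{SODA}, 2024.
\bibitem{doikov} N.~Doikov and Y.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM J. Optim.}, 30, 2020.
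\bibitem{gapsafe} O.~Fercoq, A.~Gramfort, and J.~Salmon. Mind the duality gap: Safer rules for the Lasso. In \emph{ICML}, 2015.
\bibitem{approx} O.~Fercoq and P.~Richt\'arik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM J. Optim.}, 25, 2015.
\bibitem{garber} D.~Garber. First-order sparse convex optimization: Better rates with sparse updates. arXiv:2506.19075, 2025.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem{loopless} D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}, 2020.
\bibitem{varag} G.~Lan, Z.~Li, and Y.~Zhou. A unified variance-reduced accelerated gradient method for convex optimization. In \emph{NeurIPS}, 2019.
\bibitem{anita} Z.~Li. ANITA: An optimal loopless accelerated variance-reduced gradient method. arXiv:2103.11333, 2021.
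\bibitem{apcg} Q.~Lin, Z.~Lu, and L.~Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. \emph{SIAM J. Optim.}, 25, 2015.
\bibitem{loginov} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{nondual} D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
\bibitem{ndiaye} E.~Ndiaye, O.~Fercoq, and J.~Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ouyang} Y.~Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
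\bibitem{pw} E.~Price and D.~Woodruff. Lower bounds for adaptive sparse recovery. In \emph{SODA}, 2013.
\bibitem{shao} W.~Shao, F.~Sivrikaya, and S.~Albayrak. Optimistic optimisation of composite objective with exponentiated update. \emph{Machine Learning}, 111, 2022.
\bibitem{shen} Z.~Shen, H.~Qian, C.~Zhang, and T.~Zhou. Accelerated variance reduced block coordinate descent. arXiv:1611.04149, 2016.
\bibitem{stich} S.~Stich, A.~Raj, and M.~Jaggi. Approximate steepest coordinate descent. In \emph{ICML}, 2017.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{xiao} L.~Xiao and T.~Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM J. Optim.}, 24, 2014.
\bibitem{zhao} T.~Zhao, M.~Yu, Y.~Wang, R.~Arora, and H.~Liu. Accelerated mini-batch randomized block coordinate descent method. In \emph{NeurIPS}, 2014.
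\end{thebibliography}

\end{document}
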